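# The Exact Efficiency Gain from Learned Outcome-adapted Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic debiased machine learning (AutoDML) estimates linear functionals of a regression function. Waagepetersen et al. (2026) showed that its asymptotic variance drops when the covariates are replaced by a known representation that preserves the conditional mean and variance of the outcome. We determine how much can be gained when the representation is unknown, only the mean is preserved, and inference must be uniformly valid.

For any regression class with entropy exponent $p<2$, we construct an estimator that is uniformly asymptotically normal after studentization and never less efficient than AutoDML. No rate is required for estimating the Riesz representer. Its variance is the smallest possible wherever the class is flat to an order above $1+p/2$, and this threshold is sharp. We verify flatness at every regression function, including singular ones, for linear bottlenecks of width $q$ with Hölder smoothness above $q/2$ and for neural networks with analytic activations. For linear bottlenecks, the price of learning the representation has a closed form, and one spare dimension eliminates the gain.

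## 1 Introduction

Treatment effects, policy effects and means of incompletely observed outcomes are linear functionals of the regression of an outcome $Y$ on covariates $X$. AutoDML estimates such a parameter $\psi$ by adding a weighted mean of residuals to a plug-in estimate (Chernozhukov, Newey and Singh, 2022). The weights estimate the Riesz representer $\alpha_P$. The resulting asymptotic variance $V_P$ is large when $\alpha_P$ varies strongly.

Waagepetersen, Risom, Hansen and Lundborg (2026), henceforth WRHL, proved that a representation $Z=h(X)$ can remove part of this variance. Their main theorem assumes that $h$ is compatible with the functional and preserves both $\mathbb E_P[Y\mid X]$ and $\mathrm{Var}_P[Y\mid X]$. The variance $V_{h,P}$ of AutoDML based on $Z$ then satisfies

$$V_P-V_{h,P}=\mathbb E_P\big[\mathrm{Var}_P[\alpha_P(X)\mid Z]\,\mathrm{Var}_P[Y\mid Z]\big]\ge0. \tag{1}$$

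The map $h$ in (1) is fixed. When it is learned, their limit theorem is centered at a data-dependent parameter. Centering at $\psi$ requires a representation error of order $o(n^{-1/2})$, which they verify for variable selection under sure screening. They ask which representation is most efficient, when this error can be ignored, and how to obtain valid standard errors otherwise.

### 1.1 Novel Contributions

We replace the known representation by a class $\Gamma$ of regression functions $\eta\circ h$ with $h$ unknown, and drop variance preservation. Our main result, Theorem 8, gives one estimator with three properties.

1. Its Wald intervals are uniformly valid for $\psi$ itself. The class may be nonconvex and the representation unidentifiable.
2. Its asymptotic variance is at most $V_P$ at every distribution.
3. Under a flatness condition, its variance equals a bound $V_{\Gamma,P}$ that no uniformly valid Wald procedure can beat, even with a random standard error (Theorem 4).

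The gain $V_P-V_{\Gamma,P}$ reduces to (1) when $h$ is known, preserves the variance, and $\eta$ is nonparametric. Theorem 10 shows that the order of flatness cannot be lowered. Theorems 11 and 12 verify flatness for two standard kinds of representation learning.

### 1.2 Relations to the Literature

Identity (1) extends a result of Christgau, Lundborg and Hansen (2025). Benkeser, Cai and van der Laan (2020) and van der Laan et al. (2023) obtain superefficient estimators from learned representations. Their guarantees for $\psi$ hold pointwise or locally within an oracle submodel. Aradillas Fernández et al. (2026) obtain coverage of $\psi$ when the representation bias is $o(n^{-1/2})$, and use sensitivity analysis otherwise.

The projection defining $V_{\Gamma,P}$ is classical; see Chamberlain (1992) and especially Li (2024), who treats regression classes with linear tangent sets and attains the bound under nuisance rate conditions. Bounds for nonlinear tangent cones go back to van der Vaart (1989). Section 3 adapts these ideas. To our knowledge, what is new is attainment together with uniform validity across singularities, and the sharp condition for it.

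Our weights build on Hirshberg and Wager (2021), who balance an absolutely convex class. Closest is Gu et al. (2026), who balance the entire difference class of a black-box learner. They obtain error rates for general linear functionals and efficiency in the partially linear model. We balance only the functions near a pilot fit. This is the source of the gain, since the full difference class of a linear bottleneck spans a dense subspace of $L^2$.

We also borrow inference from independent blocks (Ibragimov and Müller, 2010), mixture arguments for unattainable bounds (Ritov and Bickel, 1990), average derivatives (Härdle and Stoker, 1989), and the use of analytic geometry in singular models (Watanabe, 2009).

### 1.3 Organization of the Paper

Section 2 fixes the model, and Section 3 derives the bound. Section 4 presents the estimator and the main theorem. Section 5 treats bottlenecks and networks, and Section 6 discusses limitations. Proofs are in Appendix A.

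## 2 Setup

We observe $n$ independent copies of $(X,Y)\sim P$, with $Y$ real and $X$ in a Borel subset $\mathcal X$ of a Euclidean space. Write

$$\gamma_P(X)=\mathbb E_P[Y\mid X],\qquad \varepsilon=Y-\gamma_P(X),\qquad \sigma_P^2(X)=\mathbb E_P[\varepsilon^2\mid X].$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_X)$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathcal X$. For $Z=h(X)$, let $L^2(Z)\subseteq L^2(P_X)$ consist of the functions of $Z$.

The parameter is $\psi(P)=\mathbb E_P[m(X,\gamma_P)]$. Here $\nu\mapsto m(\cdot,\nu)$ is a known linear operator on the bounded measurable functions, continuous in $\|\cdot\|_\infty$. For the average treatment effect (ATE), $X=(U,W)$ and $m(x,\nu)=\nu(1,w)-\nu(0,w)$.

For each $h$ in a set $\mathcal H$ of candidate representations, let $\Gamma_h$ be a class of bounded measurable functions of the form $\eta\circ h$. Put $\Gamma=\bigcup_{h\in\mathcal H}\Gamma_h$. Every class of bounded measurable functions can be written in this way.

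**Definition 1 (Model).** For $C\ge1$, let $\mathcal P_C$ contain all $P$ such that

- (a) $\gamma_P$ has a version in $\Gamma$, which we fix;
- (b) $\mathbb E_P|m(X,\nu)|^j\le C\,\mathbb E_P|\nu(X)|^j$ for $j=1,2$ and all bounded measurable $\nu$;
- (c) $\sigma_P^2(X)\ge1/C$ and $\mathbb E_P[\exp(\varepsilon^2/C)\mid X]\le C$ almost surely.

Put $\mathcal P=\bigcup_C\mathcal P_C$.

For the ATE, (b) is the usual overlap condition. In general it gives a Riesz representer with $|\alpha_P|\le C$ and $\mathbb E_P[m(X,\nu)]=\langle\alpha_P,\nu\rangle$. Set $V_P^0=\mathrm{Var}_P[m(X,\gamma_P)]$ and $\alpha_{h,P}=\mathbb E_P[\alpha_P\mid Z]$. When $\gamma_P\in L^2(Z)$, the variances in (1) are

$$V_P=V_P^0+\|\sigma_P\alpha_P\|^2,\qquad V_{h,P}=V_P^0+\|\sigma_P\alpha_{h,P}\|^2.$$

**Definition 2 (Honest procedures).** A sequence of possibly randomized statistics $(\hat\psi,\hat V)$ with $\hat V>0$ is *honest* if, for every $C$,

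$$\sup_{P\in\mathcal P_C}\ \sup_{t\in\mathbb R}\ \Big|\mathbb P_P\Big(\sqrt{n/\hat V}\,\big(\hat\psi-\psi(P)\big)\le t\Big)-\Phi(t)\Big|\to0,$$

where $\Phi$ is the standard normal distribution function.

This is the uniform convergence studied by WRHL, with centering at $\psi(P)$.

## 3 Efficient Learned Representations

**Definition 3 (Tangent space).** A function $g$ is a *tangent direction* at $P$ if there are $\gamma_t\in\Gamma$ such that, as $t\downarrow0$, $\gamma_t\to\gamma_P$ in $L^\infty(P_X)$ and $(\gamma_t-\gamma_P)/t\to g$ in $L^2(P_X)$. Let $T_P$ be the closed linear span of the tangent directions.

Give $T_P$ the equivalent inner product $\mathbb E_P[gg'/\sigma_P^2]$. Let $g_P\in T_P$ represent the functional $\langle\alpha_P,\cdot\rangle$ in this inner product, and define

$$\alpha_{\Gamma,P}=g_P/\sigma_P^2,\qquad V_{\Gamma,P}=V_P^0+\|\sigma_P\alpha_{\Gamma,P}\|^2.$$

The symbol $\perp$ always refers to $\langle\cdot,\cdot\rangle$.

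**Theorem 4.** *Let $P\in\mathcal P$.*

*(a) We have $V_{\Gamma,P}=V_P^0+\min_{b\in T_P^\perp}\|\sigma_P(\alpha_P-b)\|^2$, and*

$$V_P-V_{\Gamma,P}=\mathbb E_P\big[(\alpha_P-\alpha_{\Gamma,P})^2\sigma_P^2\big]\ge0. \tag{2}$$

*(b) Let $(\hat\psi,\hat V)$ be honest. If $\hat V$ converges in distribution under $P$, along a subsequence, to a $[0,\infty]$-valued variable $V$, then $\mathbb E[V^{-1/2}]\le V_{\Gamma,P}^{-1/2}$. In particular,*

$$\liminf_{n\to\infty}\mathbb E_P[\hat V^{1/2}]\ge V_{\Gamma,P}^{1/2}.$$

The bound splits into the optimal variance for a known representation and a price for learning it.

**Proposition 5.** *Let $Z=h(X)$ satisfy $\gamma_P\in L^2(Z)\subseteq T_P$. Define*

$$\tilde g=g-\frac{\mathbb E_P[g\sigma_P^{-2}\mid Z]}{\mathbb E_P[\sigma_P^{-2}\mid Z]},\qquad V^\circ_{h,P}=V_P^0+\mathbb E_P\Big[\frac{\alpha_{h,P}^2}{\mathbb E_P[\sigma_P^{-2}\mid Z]}\Big].$$

*Then, with $0/0=0$,*

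$$V_{\Gamma,P}=V^\circ_{h,P}+\sup_{g\in T_P}\frac{\langle\alpha_P,\tilde g\rangle^2}{\|\tilde g/\sigma_P\|^2}. \tag{3}$$

*Moreover, $V^\circ_{h,P}\le\min(V_P,V_{h,P})$. If $\sigma_P^2$ is a function of $Z$, then $V^\circ_{h,P}=V_{h,P}$ and $\langle\alpha_P,\tilde g\rangle=\langle\alpha_P-\alpha_{h,P},g\rangle$.*

If $T_P=L^2(Z)$ and $Z$ preserves the variance, then $\alpha_{\Gamma,P}=\alpha_{h,P}$, so (2) becomes (1). Without variance preservation, $V_{h,P}$ can exceed $V_P$ (Christgau et al., 2025, Example 3.10), but $V_{\Gamma,P}$ cannot.

## 4 The Locally Balanced AutoDML Estimator

**Assumption 6 (Entropy).** There are $K<\infty$ and a known $p\in[0,2)$ such that, for $0<\tau\le1$, the class $\Gamma$ contains a $\tau$-net for $\|\cdot\|_\infty$ whose log-cardinality is at most $K\tau^{-p}\log(e/\tau)$.

Some such restriction is needed because $\alpha_P$ has no smoothness. For Hölder classes with $p>2$, root-$n$ estimation is in general impossible (Robins et al., 2009).

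For large $n$, put

$$L=\lceil\log n\rceil,\qquad \ell=\lceil\log L\rceil,\qquad k=\Big\lfloor\frac{n}{1+L+L^2}\Big\rfloor,\qquad r=Lk^{-1/(2+p)}.$$

Form disjoint blocks $I_0,\dots,I_{L+L^2}$ of $k$ observations each. Write $\mathbb E_j$ and $\|\cdot\|_{(j)}$ for the empirical mean and the empirical $L^2$ norm on $I_j$.

Enumerate the rational linear combinations of indicators of rational boxes as $f_1=0,f_2,\dots$. They are dense in $L^2(P_X)$ for every $P$. Our candidate weight functions are $\mathcal F_n=\{f_i:i\le\ell,\ \|f_i\|_\infty\le\ell\}$.

**Algorithm 1.**

1. Let $\hat\gamma$ minimize $\|Y-\gamma\|_{(0)}$ over a smallest $k^{-1/(2+p)}$-net in $\Gamma$. Put $\hat\Gamma=\{\gamma\in\Gamma:\|\gamma-\hat\gamma\|_{(0)}<r\}$.
2. For $j\ge1$ and $f\in\mathcal F_n$, let $\hat a_{j,f}\in\mathbb R^{I_j}$ be the minimum-norm minimizer of
$$\|a-f\|_{(j)}+L\sqrt n\,\omega_j(a),\qquad \omega_j(a)=\sup_{\gamma\in\hat\Gamma}\big|\mathbb E_j[m(X,\gamma-\hat\gamma)-a\cdot(\gamma-\hat\gamma)]\big|.$$
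3. With independent standard normal variables $G_j$, compute
$$\hat\psi_{j,f}=\mathbb E_j\big[m(X,\hat\gamma)+\hat a_{j,f}\cdot(Y-\hat\gamma)\big]+G_j/\sqrt{k\ell}.$$
4. Let $\hat f\in\mathcal F_n$ minimize the empirical variance of $\hat\psi_{1,f},\dots,\hat\psi_{L,f}$.
5. Let $\hat\psi$ be the mean of the $L^2$ values $\hat\psi_{j,\hat f}$ with $j>L$. Let $\hat V$ be $k$ times their empirical variance.

Step 1 learns the representation from the outcome alone. Step 2 adjusts each candidate so that it balances every regression function that remains plausible, whichever representation it uses. Its objective is convex and coercive. The supremum can be restricted to a countable dense subset of $\Gamma$, so all quantities are measurable. The vanishing noise in Step 3 only guards against degenerate variances.

### 4.1 Asymptotics

**Definition 7 (Flatness).** A function $b\in L^2(P_X)$ is *removable* at $P$ if there are $K,\delta>0$ such that

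$$|\langle b,\gamma-\gamma_P\rangle|\le K\|\gamma-\gamma_P\|^{1+p/2+\delta}\quad\text{for all }\gamma\in\Gamma. \tag{4}$$

If $b$ is unbounded, we also require $\|\gamma-\gamma_P\|_{L^\infty(P_X)}\le K\|\gamma-\gamma_P\|^\delta$ on $\Gamma$. By (4), removable functions lie in $T_P^\perp$. We call $\Gamma$ *flat at $P$* if they are dense in $T_P^\perp$.

The constants may depend on $b$ and $P$, and the algorithm does not use them. A flat class may have corners, cusps and self-intersections.

**Theorem 8.** *Under Assumption 6, Algorithm 1 has the following properties.*

*(a) It is honest.*

*(b) For every $P\in\mathcal P$ and every $b$ removable at $P$,*

$$\hat V\le V_P^0+\|\sigma_P(\alpha_P-b)\|^2+o_P(1).$$

*In particular, $\hat V\le V_P+o_P(1)$.*

*(c) If $\Gamma$ is flat at $P\in\mathcal P$, then $\hat V\to V_{\Gamma,P}$ in probability and*

$$\sqrt n\,\big(\hat\psi-\psi(P)\big)\xrightarrow{d}\mathcal N(0,V_{\Gamma,P}).$$

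Together with Theorem 4, this shows that (2) is exactly the largest honest gain at every flat point. Proposition 5 then identifies when the full gain (1) survives.

**Corollary 9.** *Suppose that Assumption 6 holds, $\Gamma$ is flat at $P$, and $\gamma_P,\sigma_P^2\in L^2(Z)\subseteq T_P$. An honest procedure with $\hat V\to V_{h,P}$ in $P$-probability exists if and only if $\alpha_P-\alpha_{h,P}\perp T_P$.*

**Example 1 (Finitely many representations).** Suppose that Assumption 6 holds, $\mathcal H$ is finite, and each $\Gamma_h$ is convex and closed in $\|\cdot\|_\infty$. Suppose that exactly one $\Gamma_h$ contains a version of $\gamma_P$, and that $\Gamma_h-\Gamma_h$ spans a dense subspace of $L^2(Z)$.

By compactness, the other classes are at positive distance from $\gamma_P$, so $T_P=L^2(Z)$. For bounded $b$ with $\mathbb E_P[b\mid Z]=0$, the left side of (4) vanishes near $\gamma_P$. These $b$ are dense in $T_P^\perp$. Algorithm 1 therefore attains $V^\circ_{h,P}\le\min(V_P,V_{h,P})$, and its uniform validity needs no screening assumption.

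### 4.2 Sharpness of the Flatness Condition

At the boundary $\delta=0$ the entire gain can be lost.

**Theorem 10.** *For every $p\in(0,2)$ there are a functional, a class $\Gamma$ satisfying Assumption 6, and $P\in\mathcal P$ such that:*

- *inequality (4) holds with $\delta=0$ for a dense set of bounded $b\in T_P^\perp$;*
- *$V_{\Gamma,P}=0$ and $V_P=1$;*
- *every honest procedure has $\liminf_n\mathbb E_P[\hat V^{1/2}]\ge1$.*

## 5 Bottlenecks and Neural Networks

### 5.1 Linear Bottlenecks

Let $\mathcal X=\{0,1\}\times\mathbb B$, where $\mathbb B$ is the open unit ball of $\mathbb R^d$. Let $\mu$ be the product of counting measure and Lebesgue measure. Fix $1\le q<d$ and $s>q/2$, and put

$$\Gamma=\big\{(u,w)\mapsto\eta(u,B^\top w):B\in\mathbb R^{d\times q},\ B^\top B=I_q\big\},$$

where each $\eta(u,\cdot)$ ranges over a fixed centered Hölder ball of order $s$ on $[-1,1]^q$. Derivatives below are distributional. Let $E_P\subseteq\mathbb R^d$ be the orthogonal complement of the directions along which $\gamma_P$ has zero derivative. Thus $\dim E_P\le q$ is the number of indices that $\gamma_P$ uses.

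**Theorem 11.** *Assumption 6 holds with $p=q/s$. Let $P\in\mathcal P$, and suppose that $dP_X/d\mu$ is bounded away from zero and infinity. Then $\Gamma$ is flat at $P$, and one of the following holds.*

*(a) If $\dim E_P<q$, then $T_P=L^2(P_X)$ and $V_{\Gamma,P}=V_P$.*

*(b) If $\dim E_P=q$, write $w=(z,v)$ in orthonormal coordinates for $E_P$ and its complement. Let $h(u,w)=(u,z)$ and $g_A=v^\top A\nabla_z\gamma_P$. Then*

$$T_P=L^2(Z)+\big\{g_A:A\in\mathbb R^{(d-q)\times q},\ g_A\in L^2(P_X)\big\}.$$

*If the vector $D$ lists a basis of the second summand, then*

$$V_{\Gamma,P}=V^\circ_{h,P}+\mathbb E_P[\alpha_P\tilde D]^\top\,\mathbb E_P[\tilde D\tilde D^\top/\sigma_P^2]^{-1}\,\mathbb E_P[\alpha_P\tilde D].$$

By (a), a bottleneck that is one dimension too wide allows no honest gain. For $q=1$, the theorem includes nondifferentiable links.

**Example 2.** Consider the ATE with $d=2$ and $q=1$. Let $W$ be uniform on the disc, and let $\mathbb P(U=1\mid W)=(1+\rho\operatorname{sign}W_2)/2$ with $0<\rho<1$. Let $Y=cW_1+\varepsilon$, where $c\neq0$ is small and $\varepsilon$ is independent standard normal noise.

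Here $Z=(U,W_1)$, $D=W_2$ and $\tilde D=W_2-(2U-1)\rho(1-W_1^2)^{1/2}/2$. Hence $\mathbb E_P[\alpha_P\tilde D]=-8\rho/(3\pi)$ and $\mathbb E_P[\tilde D^2]=(4-3\rho^2)/16$, which gives

$$V_{h,P}=4,\qquad V_{\Gamma,P}=4+\frac{1024\rho^2}{9\pi^2(4-3\rho^2)},\qquad V_P=\frac4{1-\rho^2}.$$

The variance in (1) is not honestly attainable. Nevertheless, Algorithm 1 has asymptotic variance below $16$ for every $\rho$, while $V_P\to\infty$ as $\rho\to1$.

### 5.2 Analytic Networks

**Theorem 12.** *Let $\mathcal X$ be compact and let $\Gamma=\{\gamma_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact Euclidean box. Suppose that $(\theta,x)\mapsto\gamma_\theta(x)$ is real analytic on a neighborhood of $\Theta\times\mathcal X$. Then Assumption 6 holds with $p=0$, and $\Gamma$ is flat at every $P\in\mathcal P$.*

This covers any fixed trunk and outcome branch with bounded weights and tanh, sigmoid, softplus or GELU activations. For these networks, Algorithm 1 is honest and optimal at every distribution in the model, without any condition on identifiability or on the information matrix.

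## 6 Discussion

The gain from outcome adaptation needs neither variance preservation nor a negligible representation error. Learning the representation has the price displayed in (3), and a single estimator pays no more than that at flat points.

The results have four limitations.

- We assume sub-Gaussian errors with variance bounded below, and an entropy bound. WRHL's sampling theory assumes finite moments and a product of nuisance rates. Neither set of conditions contains the other.
- The lower bounds concern uniformly normal studentized estimators. They do not rule out pointwise superefficiency or shorter intervals of another form.
- Algorithm 1 requires global optimization over $\hat\Gamma$, and its tuning is chosen for the proofs. We make no computational or finite-sample claim.
- For fixed ReLU networks with bounded weights and inputs, Theorem 8(a) and (b) apply, but we have not proved flatness.

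## Appendix A. Proofs

We drop the subscript $P$ from $\mathbb E$, $\alpha$ and $\sigma$.

### A.1 Auxiliary Probabilistic Results

**Lemma A.1.** *For finitely many $i$ and small $t\ge0$, let $P_{i,t}$ have density $1+ts_{i,t}$ with respect to $P$. Suppose that $s_{i,t}\to s_i$ in $L^2(P)$ and $\psi(P_{i,t})=\psi(P)+td_i+o(t)$. Suppose also that, for all $i$ and $t\in[0,1]$,*

$$\sqrt{n/\hat V}\,\big(\hat\psi-\psi(P_{i,t/\sqrt n})\big)\xrightarrow{d}\mathcal N(0,1)\quad\text{under }P_{i,t/\sqrt n}.$$

*Let $V$ be a subsequential limit in distribution of $\hat V$ under $P$. If $\sum_ic_id_i>0$, then*

$$\Big(\sum_ic_id_i\Big)\,\mathbb E[V^{-1/2}]\le\Big\|\sum_ic_is_i\Big\|_{L^2(P)}.$$

**Proof.** Since $(\sqrt{1+ts_{i,t}}-1)/t\to s_i/2$ in $L^2(P)$, the paths are differentiable in quadratic mean. The log-likelihood ratio of $P_{i,t/\sqrt n}^n$ to $P^n$ is therefore

$$t\Delta_{n,i}-t^2\mathbb E[s_i^2]/2+o_P(1),\qquad \Delta_{n,i}=n^{-1/2}\sum_{l=1}^ns_i(X_l,Y_l),$$

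and the two laws are mutually contiguous (van der Vaart, 1998, Lemma 25.14 and Example 6.5).

Put $R_n=\hat V^{-1/2}$ and $S_n=\sqrt n(\hat\psi-\psi(P))R_n$. By contiguity, $S_n$ and $S_n-(d_i+o(1))R_n$ are tight under $P$. Some $d_i$ is nonzero, so $R_n$ is tight. Along a further subsequence, $(S_n,R_n,\Delta_n)$ converges in distribution to $(S,R,\Delta)$. Here $S$ is standard normal and $R$ has the law of $V^{-1/2}$.

Fix $i$, and put $\Lambda_t=\exp(t\Delta_i-t^2\mathbb E[s_i^2]/2)$ and $\phi(x)=\lambda\tanh(x/\lambda)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under the alternative is the null limit law weighted by $\Lambda_t$. The hypothesis thus gives $\mathbb E[\phi(S-td_iR)\Lambda_t]=\mathbb E[\phi(S)]$, that is,

$$\mathbb E\Big[\phi(S-td_iR)\,\frac{\Lambda_t-1}{t}\Big]=\mathbb E\Big[\frac{\phi(S)-\phi(S-td_iR)}t\Big].$$

As $t\downarrow0$, the left side tends to $\mathbb E[\phi(S)\Delta_i]$, because $(\Lambda_t-1)/t\to\Delta_i$ in $L^2$. The integrand on the right has constant sign, so Fatou's lemma gives $|d_i|\,\mathbb E[\phi'(S)R]\le\|s_i\|_{L^2(P)}$. Taking $d_i\ne0$ and $\lambda\to\infty$ shows that $\mathbb ER<\infty$.

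That integrand is bounded in absolute value by $|d_i|R$. Dominated convergence, first in $t$ and then in $\lambda$, now gives $\mathbb E[S\Delta_i]=d_i\mathbb ER$ for every $i$. Sum with weights $c_i$ and apply Cauchy–Schwarz. ∎

**Lemma A.2.** *Let $\mathcal F\ni0$ be a class of measurable functions bounded by $K$. Suppose its log covering numbers in $\|\cdot\|_\infty$ are at most $K\tau^{-p'}$, where $0<p'<2$. Put $R=\sup_{\mathcal F}\|f\|$, $R_\infty=\sup_{\mathcal F}\|f\|_{L^\infty(P_X)}$ and $\mathbb G=\sqrt k(\mathbb E_j-\mathbb E)$. With constants depending only on $K$ and $p'$:*

*(a) $\mathbb E\sup_{\mathcal F}|(\mathbb E_j-\mathbb E)f^2|\lesssim R/\sqrt k+1/k$;*

*(b) $\mathbb E\sup_{\mathcal F}|\mathbb Gf|^4\lesssim(R^2+1/k)^{1-p'/2}$;*

*(c) $\mathbb E\sup_{\mathcal F}|\mathbb G(bf)|^2\lesssim\|b\|^2R_\infty^{2-p'}$ for $b\in L^2(P_X)$.*

**Proof.** Symmetrization and sub-Gaussian chaining (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.5) give, for a separable class containing zero and $1\le a\le4$,

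$$\mathbb E\sup_f|\mathbb Gf|^a\lesssim\mathbb E[J^a],\qquad J=\int_0^{\mathrm{diam}}\sqrt{\log(1+N(\tau))}\,d\tau.$$

The diameter and the covering numbers $N(\tau)$ refer to $\|\cdot\|_{(j)}$. Put $\hat R=\sup_{\mathcal F}\|f\|_{(j)}$.

For the class of squares, $\|f^2-f'^2\|_{(j)}\le2\hat R\|f-f'\|_\infty$, so $J\lesssim\hat R$. Let $Q$ be the left side of (a). Since $\mathbb E\hat R^2\le R^2+Q$, we get $Q\lesssim k^{-1/2}(R^2+Q)^{1/2}$. This proves (a) and shows that $\mathbb E\hat R^2\lesssim R^2+1/k$.

For $\mathcal F$ itself, $J\lesssim\hat R^{1-p'/2}$. Since $\hat R\le K$, we have $J^4\lesssim\hat R^{2-p'}$, and Jensen's inequality proves (b).

For $b\mathcal F$, distances are at most $\|b\|_{(j)}\|f-f'\|_\infty$, and the diameter is almost surely at most $2\|b\|_{(j)}R_\infty$. Thus $J\lesssim\|b\|_{(j)}R_\infty^{1-p'/2}$, which proves (c). ∎

### A.2 Proofs for Section 3

**Proof of Theorem 4.** (a) By definition, $\alpha-\alpha_{\Gamma,P}\in T_P^\perp$ and $\sigma^2\alpha_{\Gamma,P}\in T_P$. Every $a\in\alpha+T_P^\perp$ therefore satisfies

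$$\|\sigma a\|^2=\|\sigma\alpha_{\Gamma,P}\|^2+\|\sigma(a-\alpha_{\Gamma,P})\|^2.$$

This gives both claims.

(b) We may assume $V_{\Gamma,P}>0$. Let $P\in\mathcal P_C$. Put $s_0=m(X,\gamma_P)-\psi(P)$, which is bounded, and let $P_{0,t}$ have density $1+ts_0$. This path leaves $\gamma_P$ unchanged, so $d_0=V_P^0$.

Next put

$$\varepsilon_\lambda=\varepsilon1\{|\varepsilon|\le\lambda\},\qquad u_\lambda=\frac{\varepsilon_\lambda-\mathbb E[\varepsilon_\lambda\mid X]}{\mathbb E[\varepsilon_\lambda^2\mid X]}.$$

By Definition 1(c), $u_\lambda$ is bounded for large $\lambda$, and $\mathbb E[u_\lambda^2\mid X]\to\sigma^{-2}$ in $L^\infty(P_X)$ as $\lambda\to\infty$. Also $\mathbb E[u_\lambda\mid X]=0$ and $\mathbb E[\varepsilon u_\lambda\mid X]=1$.

Take finitely many tangent directions $g_i$ with curves $\gamma_{i,t}$. Let $P_{i,t}$ have density $1+(\gamma_{i,t}-\gamma_P)u_\lambda$. Its covariate law is $P_X$ and its regression function is $\gamma_{i,t}$. Hence $s_i=g_iu_\lambda$ and $d_i=\langle\alpha,g_i\rangle$.

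For small $t$, all these densities lie in $[1/2,3/2]$ and $|\gamma_{i,t}-\gamma_P|\le1$ almost surely. The paths then lie in $\mathcal P_{5C}$, so honesty supplies the hypothesis of Lemma A.1. For $g=\sum_ic_ig_i$ we obtain

$$\big(V_P^0+\langle\alpha,g\rangle\big)\,\mathbb E[V^{-1/2}]\le\big(V_P^0+\mathbb E[g^2u_\lambda^2]\big)^{1/2}$$

whenever the first factor is positive. Let $\lambda\to\infty$ and then $g\to g_P$. Both expressions in parentheses tend to $V_{\Gamma,P}$, which proves the first claim. The second follows from compactness of $[0,\infty]$, the portmanteau theorem, and $\mathbb E[V^{1/2}]\ge1/\mathbb E[V^{-1/2}]$. ∎

**Proof of Proposition 5.** In the weighted inner product on $T_P$, the functional $\langle\alpha,\cdot\rangle$ has squared norm $V_{\Gamma,P}-V_P^0$. The map $g\mapsto g-\tilde g$ is the orthogonal projection onto $L^2(Z)$ in that inner product. On $L^2(Z)$, the functional is represented by $\alpha_{h,P}/\mathbb E[\sigma^{-2}\mid Z]$ and has squared norm $V^\circ_{h,P}-V_P^0$. Its squared norm on the complement is the supremum in (3). Adding the two proves (3).

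It follows that $V^\circ_{h,P}\le V_{\Gamma,P}\le V_P$. The inequality $1/\mathbb E[\sigma^{-2}\mid Z]\le\mathbb E[\sigma^2\mid Z]$ gives $V^\circ_{h,P}\le V_{h,P}$. If $\sigma^2$ is a function of $Z$, this is an equality and $\tilde g=g-\mathbb E[g\mid Z]$, which gives the last claim. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 8.** Fix $p'\in(p,2)$. Assumption 6 and the continuity of $m$ give the entropy bound of Lemma A.2 for all classes used below. In Steps 1–4, constants and stochastic orders are uniform over $\mathcal P_C$. Let $D_0$ denote the data in $I_0$.

*Step 1: localization.* Put $\tau=k^{-1/(2+p)}$, and let $\gamma^\circ$ be a net point with $\|\gamma^\circ-\gamma_P\|_\infty\le\tau$. Let $M$ be the maximum of $|\mathbb E_0[\varepsilon(\gamma-\gamma^\circ)]|/\|\gamma-\gamma^\circ\|_{(0)}$ over the net. The net has log-cardinality $O(k\tau^2L)$, so conditional sub-Gaussianity and a union bound give $M=O_P(\tau\sqrt L)$. The least squares property gives

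$$\|\hat\gamma-\gamma_P\|_{(0)}^2\le\tau^2+2M\big(\|\hat\gamma-\gamma_P\|_{(0)}+\tau\big).$$

Thus $\|\hat\gamma-\gamma_P\|_{(0)}=o_P(r)$.

Suppose that $\hat\Gamma$ contains both $\gamma_P$ and some $\gamma$ with $\|\gamma-\gamma_P\|>4r$. Then some $f=t(\gamma-\gamma_P)$ with $t\in[0,1]$ has $\|f\|=4r$ and $\|f\|_{(0)}<2r$. Apply Lemma A.2(a) to all functions $t(\gamma-\gamma_P)$ of norm at most $4r$. By Markov's inequality, this event has probability $O(1/(r\sqrt k))=o(1)$.

Consequently, the $D_0$-measurable event

$$\mathcal E=\big\{\gamma_P\in\hat\Gamma\subseteq\Gamma_r\big\},\qquad \Gamma_r=\{\gamma\in\Gamma:\|\gamma-\gamma_P\|\le4r\},$$

has probability tending to one. We work on $\mathcal E$ from now on.

*Step 2: comparison with fixed weights.* For a function $a$, define

$$\Omega_j(a)=L\sqrt n\sup_{\nu\in\Gamma_r-\Gamma_r}\big|\mathbb E_j[m(X,\nu)-a\nu]\big|.$$

For $j\ge1$ this is independent of $D_0$, and $L\sqrt n\,\omega_j(a)\le\Omega_j(a)$. Optimality of $\hat a_{j,f}$ gives

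$$\|\hat a_{j,f}-f\|_{(j)}+L\sqrt n\,\omega_j(\hat a_{j,f})\le\|a-f\|_{(j)}+\Omega_j(a). \tag{A1}$$

The functions $m(\cdot,\nu)-\alpha\nu$ have mean zero and $L^2$ norm $O(r)$. Since $L\sqrt{n/k}\lesssim L^2$, Lemma A.2(b) gives

$$\mathbb E[\Omega_j(\alpha)^4]\lesssim L^8r^{2-p'}\lesssim n^{-c} \tag{A2}$$

for some $c>0$. In particular, $\max_j\Omega_j(\alpha)=o_P(1)$. With $a=\alpha$, the right side of (A1) is at most $C+\ell+\Omega_j(\alpha)$. Therefore

$$\mathbb E\big[\|\hat a_{j,f}\|_{(j)}^4\mid D_0\big]\lesssim\ell^4,\qquad \max_{j,f}\sqrt k\,\omega_j(\hat a_{j,f})=O_P(\ell/L^2). \tag{A3}$$

*Step 3: expansion within blocks.* By linearity, $\sqrt k(\hat\psi_{j,f}-\psi(P))=\xi_{j,f}+\beta_{j,f}$, where

$$\xi_{j,f}=\sqrt k\,\mathbb E_j\big[m(X,\gamma_P)-\psi(P)+\hat a_{j,f}\varepsilon\big]+G_j/\sqrt\ell,$$

$$\beta_{j,f}=-\sqrt k\,\mathbb E_j\big[m(X,\gamma_P-\hat\gamma)-\hat a_{j,f}\cdot(\gamma_P-\hat\gamma)\big].$$

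Since $\gamma_P\in\hat\Gamma$, (A3) gives $\max_{j,f}|\beta_{j,f}|=O_P(\ell/L^2)$.

The weights $\hat a_{j,f}$ depend only on $D_0$ and the covariates in $I_j$. Given $D_0$, the variables $\xi_{j,f}$ are therefore independent and identically distributed over $j$. They have mean zero and variance

$$v_f=V_P^0+\mathbb E\big[\|\sigma\hat a_{j,f}\|_{(j)}^2\mid D_0\big]+1/\ell. \tag{A4}$$

Given also the covariates, the fourth moment of $\sqrt k\,\mathbb E_j[\hat a_{j,f}\varepsilon]$ is $O(\|\hat a_{j,f}\|_{(j)}^4)$. By (A3) and $v_f\ge1/\ell$,

$$\mathbb E[\xi_{j,f}^4\mid D_0]/v_f^2\lesssim\ell^6. \tag{A5}$$

*Step 4: honesty.* Use (A5), Chebyshev's inequality and a union bound over $\mathcal F_n$. Since $\ell^7/L\to0$, the empirical variance of $\xi_{1,f},\dots,\xi_{L,f}$ is $v_f(1+o_P(1))$, simultaneously for all $f$. The same holds for the last $L^2$ blocks. Adding the $\beta_{j,f}$ changes an empirical standard deviation by at most $\max|\beta_{j,f}|=o_P(\ell^{-1/2})$. Hence

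$$v_{\hat f}\le(1+o_P(1))\min_{f\in\mathcal F_n}v_f,\qquad \hat V/v_{\hat f}=1+o_P(1). \tag{A6}$$

Moreover,

$$\frac{L\sqrt k\,(\hat\psi-\psi(P))}{v_{\hat f}^{1/2}}=\frac1L\sum_{j>L}\frac{\xi_{j,\hat f}}{v_{\hat f}^{1/2}}+O_P(\ell^{3/2}/L).$$

Condition on blocks $0,\dots,L$ and on $G_1,\dots,G_L$, which fixes $\hat f$. By the Berry–Esseen theorem and (A5), the normalized sum is within Kolmogorov distance $O(\ell^{9/2}/L)=o(1)$ of $\mathcal N(0,1)$. Together with (A6) and $kL^2/n\to1$, this proves (a).

*Step 5: the variance.* Fix $P$ and a removable $b$, and put $a=\alpha-b$. With suprema over $\nu\in\Gamma_r-\Gamma_r$,

$$\Omega_j(a)\le\Omega_j(\alpha)+L\sqrt n\sup_\nu|(\mathbb E_j-\mathbb E)(b\nu)|+L\sqrt n\sup_\nu|\langle b,\nu\rangle|.$$

The first term tends to zero in $L^2$ by (A2). So does the second, by Lemma A.2(b) if $b$ is bounded, and by Lemma A.2(c) with $R_\infty=O(r^\delta)$ otherwise. By (4), the third term is $O(L\sqrt n\,r^{1+p/2+\delta})=O(L^4r^\delta)=o(1)$. Thus $\mathbb E[\Omega_j(a)^2]\to0$.

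Given $\zeta>0$, choose $f=f_i$ with $\|f-a\|\le\zeta$. For large $n$ it belongs to $\mathcal F_n$. By (A1),

$$\|\hat a_{j,f}-a\|_{(j)}\le2\|a-f\|_{(j)}+\Omega_j(a).$$

Since $\sigma\le C$, Minkowski's inequality gives

$$\mathbb E\big[\|\sigma\hat a_{j,f}\|_{(j)}^2\mid D_0\big]^{1/2}\le\|\sigma a\|+2C\zeta+o(1).$$

As $\zeta$ is arbitrary, (A4) and (A6) prove (b). Taking $b=0$ gives the bound by $V_P$.

If $\Gamma$ is flat at $P$, then (b) and Theorem 4(a) give $\hat V\le V_{\Gamma,P}+o_P(1)$. Every subsequential limit $V$ therefore satisfies $V\le V_{\Gamma,P}$ almost surely. Equality is immediate if $V_{\Gamma,P}=0$, and otherwise follows from (a) and Theorem 4(b). Slutsky's lemma completes (c). ∎

**Proof of Corollary 9.** By Proposition 5, $V_{\Gamma,P}\ge V_{h,P}$, with equality exactly when $\alpha-\alpha_{h,P}\perp T_P$. Theorem 4(b) shows that equality is necessary. Theorem 8 shows that it is sufficient. ∎

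**Proof of Theorem 10.** Let $X$ be uniform on $[0,1]$, let $Y\in\{-1,1\}$, and let $m(x,\nu)=\nu(x)$. Write $P_\gamma$ for the law with regression function $\gamma$, and take $P=P_0$. Then $V_P^0=0$ and $V_P=1$.

Let $e_1,e_2,\dots$ be the mean-zero Rademacher functions. Put $\rho_n=n^{-1/(2+p)}$, and consider only those $n$ with $\rho_n\le1/4$. Choose disjoint index sets $J_n$ of size $\lceil\exp(3n\rho_n^2)\rceil$, and let

$$\Gamma=\{0\}\cup\bigcup_n\big\{tn^{-1/2}+\rho_ne_j:t\in[0,1],\ j\in J_n\big\}.$$

Each member is a function of one binary feature, and all the laws $P_\gamma$ with $\gamma\in\Gamma$ lie in $\mathcal P_3$.

To cover $\Gamma$ at radius $\tau$, use the zero function for all levels with $2\rho_n\le\tau$. At most $(2/\tau)^{2+p}$ levels remain. Each satisfies $\log|J_n|\lesssim n\rho_n^2=\rho_n^{-p}\lesssim\tau^{-p}$. Discretizing $t$ gives Assumption 6.

A dyadic step function $b$ is orthogonal to all but finitely many $e_j$. On all but finitely many levels, therefore,

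$$|\langle b,\gamma\rangle|\le\|b\|\,n^{-1/2}=\|b\|\,\rho_n^{1+p/2}\le\|b\|\,\|\gamma\|^{1+p/2}.$$

On the other levels, $\|\gamma\|$ is bounded away from zero. Hence (4) holds with $\delta=0$. Such $b$ are dense in $L^2$, so $T_P=\{0\}$ and $V_{\Gamma,P}=0$.

Fix $t\in[0,1]$, put $c=t/\sqrt n$, and let $Q_n$ be the average of $P^n_{c+\rho_ne_j}$ over $j\in J_n$. The one-observation likelihood ratios with respect to $P_c$ are $1+\rho_nYe_j/(1+cY)$. Their inner products in $L^2(P_c)$ equal $1+1\{j=j'\}\rho_n^2/(1-c^2)$. Consequently,

$$\chi^2(Q_n,P_c^n)\le\exp(2n\rho_n^2)/|J_n|\to0.$$

Every component of $Q_n$ has parameter value $c$. Honesty makes $\sqrt{n/\hat V}(\hat\psi-c)$ asymptotically standard normal under $Q_n$, and hence under $P_c^n$. Apply Lemma A.1 to the path $c\mapsto P_c$, which has score $Y$ and derivative $1$. Every subsequential limit of $\hat V$ satisfies $\mathbb E[V^{-1/2}]\le1$, and the claim follows as in Theorem 4(b). ∎

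### A.4 Proofs for Section 5

**Proof of Theorem 11.** The Hölder ball has log covering numbers $O(\tau^{-q/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Discretizing $B$ adds $O(\log(e/\tau))$, so Assumption 6 holds.

Let $\Gamma_B$ be the subclass with matrix $B$. Let $\mathcal C$ be the functions on $\mathcal X$ that are smooth and compactly supported in $w$. The vectors $\int\gamma_P\nabla\phi\,d\mu$, $\phi\in\mathcal C$, span $E_P$. For $\gamma\in\Gamma_B$, the corresponding vectors lie in the column space $\operatorname{col}(B)$. Since $\Gamma_B$ is convex and contains small multiples of all polynomials in $(u,B^\top w)$,

$$\gamma_P\in\Gamma_B\quad\Longrightarrow\quad L^2(U,B^\top W)\subseteq T_P. \tag{A7}$$

(a) Let $\gamma_P\in\Gamma_B$ and $\omega\in\mathbb R^d$. Since $E_P$ is a proper subspace of $\operatorname{col}(B)$, some orthogonal matrix $O$ fixes $E_P$ pointwise and satisfies $\omega\in\operatorname{col}(OB)$. The function $\gamma_P$ depends on $w$ only through its projection onto $E_P$. Thus $\gamma_P(u,w)=\gamma_P(u,O^\top w)$, and $\gamma_P\in\Gamma_{OB}$.

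By (A7), $T_P$ contains $\cos(\omega^\top w)$ and $\sin(\omega^\top w)$, multiplied by any function of $u$. As $\omega$ is arbitrary, $T_P=L^2(P_X)$. Flatness is then trivial, and $V_{\Gamma,P}=V_P$.

(b) We first construct removable functions. Choose $\phi_1,\dots,\phi_q\in\mathcal C$ such that the matrix $G(\gamma)$ with columns $\int\gamma\nabla\phi_j\,d\mu$ has rank $q$ at $\gamma_P$. Split its rows into $G_z$ and $G_v$. Then $G_z(\gamma_P)$ is invertible, $G_v(\gamma_P)=0$, and $G$ is a bounded linear map on $L^2(P_X)$.

For $\gamma\in\Gamma_B$ close to $\gamma_P$, the columns of $G(\gamma)$ are independent and hence span $\operatorname{col}(B)$. It follows that

$$\nabla_v\gamma=A(\gamma)\nabla_z\gamma,\qquad A(\gamma)=G_v(\gamma)G_z(\gamma)^{-1}=O(\|\gamma-\gamma_P\|).$$

Testing against $\Psi\in\mathcal C^{d-q}$ gives

$$\int\gamma\,\operatorname{div}_v\Psi\,d\mu=\sum_{l,j}A(\gamma)_{lj}\,\Lambda_{lj}(\Psi,\gamma),\qquad \Lambda_{lj}(\Psi,\gamma)=\int\gamma\,\partial_{z_j}\Psi_l\,d\mu. \tag{A8}$$

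Define the linear space of bounded functions

$$\mathcal B=\Big\{\frac{\operatorname{div}_v\Psi}{dP_X/d\mu}:\Psi\in\mathcal C^{d-q},\ \Lambda_{lj}(\Psi,\gamma_P)=0\text{ for all }l,j\Big\}.$$

For such $\Psi$, both factors in each summand of (A8) are $O(\|\gamma-\gamma_P\|)$. Every $b\in\mathcal B$ therefore satisfies $|\langle b,\gamma-\gamma_P\rangle|\le K\|\gamma-\gamma_P\|^2$ near $\gamma_P$, and on all of $\Gamma$ after enlarging $K$. Since $2>1+p/2$, each $b\in\mathcal B$ is removable. In particular, $T_P\subseteq\mathcal B^\perp$.

Conversely, let $g\in\mathcal B^\perp$. The functional $\Psi\mapsto\int g\operatorname{div}_v\Psi\,d\mu$ vanishes on the common kernel of the finitely many $\Lambda_{lj}(\cdot,\gamma_P)$, so it is a linear combination of them. Thus, for some matrix $A$,

$$\nabla_vg=A\nabla_z\gamma_P=\nabla_vg_A.$$

The ball is convex, so the distribution $g-g_A$ does not depend on $v$. It is therefore even under $v\mapsto-v$, while $g_A$ is odd. Hence $g_A$ is the odd part of $g$ and lies in $L^2$. Also $g-g_A\in L^2(Z)$, which is contained in $T_P$ by (A7).

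It remains to show that every $g_A\in L^2$ is a tangent direction. Let $R_t=\exp(tS)$, where $S(z,v)=(A^\top v,-Az)$ is skew-symmetric. The rotated functions $\gamma_P\circ R_t$ lie in $\Gamma$ and converge uniformly to $\gamma_P$. Testing against $\mathcal C$ gives

$$\frac{\gamma_P\circ R_t-\gamma_P}{t}=\frac1t\int_0^tg_A\circ R_\tau\,d\tau.$$

The right side tends to $g_A$ in $L^2$, because rotations act continuously on $L^2(\mu)$.

This proves the description of $T_P$ and the identity $T_P=\mathcal B^\perp$. Hence $\mathcal B$ is dense in $T_P^\perp$, and $\Gamma$ is flat at $P$. By parity, no nonzero $g_A$ lies in $L^2(Z)$, so the matrix in the variance formula is invertible. The formula follows from (3). ∎

**Proof of Theorem 12.** We use two facts from Łojasiewicz (1965) and Bierstone and Milman (1988).

- *Curve selection.* Every point in the closure of a semianalytic set is $\theta(0)$ for an analytic arc $\theta(t)$ that lies in the set for small $t>0$.
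- *Łojasiewicz inequality.* Let $F$ and $Q$ be continuous subanalytic functions on a compact subanalytic set. If $Q$ vanishes wherever $F$ does, then $|Q|\le K|F|^\delta$ for some $K,\delta>0$.

By compactness and Cauchy's estimates, $\theta\mapsto\gamma_\theta$ is analytic as a map into $C(\mathcal X)$. It is therefore Lipschitz on $\Theta$, which gives Assumption 6 with $p=0$.

Let $F(\theta)=\|\gamma_\theta-\gamma_P\|^2$, an analytic function, and let $\Theta_0$ be its zero set in $\Theta$. Apply the Łojasiewicz inequality to the distance from $\Theta_0$. For some $\delta>0$,

$$\|\gamma_\theta-\gamma_P\|_{L^\infty(P_X)}\lesssim\operatorname{dist}(\theta,\Theta_0)\lesssim\|\gamma_\theta-\gamma_P\|^\delta.$$

This is the additional requirement in Definition 7.

Fix $b\in T_P^\perp$ and put $H(\theta)=\langle b,\gamma_\theta-\gamma_P\rangle^2$. Define $Q=H/F$ off $\Theta_0$ and $Q=0$ on $\Theta_0$. The graph of $Q$ is semianalytic. We claim that $Q$ is continuous.

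If it is not, then for some $c>0$ the set $\{\theta\in\Theta:H>cF>0\}$ has a point of $\Theta_0$ in its closure. Take an arc given by curve selection. Its power series in $L^\infty(P_X)$ has the form

$$\gamma_{\theta(t)}-\gamma_P=t^jg+O(t^{j+1}),\qquad j\ge1,\quad g\ne0.$$

Reparametrizing by $t^j$ shows that $g$ is a tangent direction. Hence $Q(\theta(t))\to\langle b,g\rangle^2/\|g\|^2=0$, which contradicts $Q(\theta(t))>c$.

The Łojasiewicz inequality now gives $Q\le KF^{\delta'}$ for some $\delta'>0$. This is (4) with $p=0$. Every $b\in T_P^\perp$ is therefore removable. ∎
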